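\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tP}{\widetilde{\mathbb{P}}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\law}[1]{\mathcal{L}(#1)}
\newcommand{\eps}{\varepsilon}
\newcommand{\dtv}{d_{\text{TV}}}
\newcommand{\dint}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bt}{\bar\theta}
\DeclareMathOperator{\rate}{rate}

\begin{document}

\title{Exponential ergodicity of queuing systems with dependent inter-arrival times, and the exact rate at high load}
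\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a subcritical G/GI/$c$ queue, $c\ge 1$. The inter-arrival times are stationary, ergodic and integrable. The service times are i.i.d., non-constant and independent of the arrivals. We give a necessary and sufficient condition for the waiting time to converge exponentially fast in total variation. The condition holds under the hypotheses from which Lovas and R\'asonyi derived stretched exponential rates for one server. When the service times have an exponential moment and the load exceeds a threshold $\rho_0<1$, we also find the optimal exponent: it is that of a single server working $c$ times as fast. The threshold depends only on $c$ and the service law, and no mixing assumption is made on the arrivals.
\end{abstract}

\textbf{Keywords:} Queuing; G/GI/$c$ queue; Dependent inter-arrival times; Exponential ergodicity; Relaxation rate; Coupling

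\section{Introduction}

Ever since Erlang's work on telephone traffic, service systems have been dimensioned with steady-state formulas. To rely on such a formula, one needs to know how fast the steady state is approached. This is well understood for a single server with renewal arrivals. Much less is known when there are several servers, or when the arrivals are correlated, as they usually are when they come out of another queue.

We study a first-in, first-out queue with infinite buffer and $c\ge1$ identical servers. Customer $n$ needs service time $S_n\ge0$, and customer $n+1$ arrives $Z_{n+1}\ge0$ time units after customer $n$. The workloads of the servers found by customer $n$, in increasing order, form a vector $W_n$ in $\X:=\{w\in\R_+^c:w^1\le\dots\le w^c\}$. It obeys the \emph{Kiefer--Wolfowitz recursion} \cite{kw}
\begin{equation}\label{eq:kw}
W_{n+1}=\mathcal{R}\,(W_n+S_n\mathbf{e}-Z_{n+1}\one)_+,\qquad n\in\N=\{0,1,\dots\},
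\end{equation}
where $\mathbf{e}=(1,0,\dots,0)$, $\one=(1,\dots,1)$ and $\mathcal{R}$ sorts the coordinates. The waiting time of customer $n$ is $W_n^1$. For $c=1$, \eqref{eq:kw} is the Lindley recursion. We write $W_n(w)$ for the solution starting from $w\in\X$, and $W_n:=W_n(0)$. The following hypothesis is in force throughout.

\begin{assumption}\label{basic}
The sequence $(S_n)_{n\in\Z}$ is i.i.d.\ and $S_0$ is not a.s.\ constant. The sequence $(Z_n)_{n\in\Z}$ is stationary, ergodic and independent of $(S_n)_{n\in\Z}$. Finally, $\E[S_0]<c\,\E[Z_0]<\infty$, so that the load $\rho:=\E[S_0]/(c\,\E[Z_0])$ is below $1$.
\end{assumption}

Let $W_{m,n}$, $n\ge m$, be the solution of \eqref{eq:kw} which starts from $0$ at index $m\in\Z$. By a theorem of Loynes \cite{loynes} (see also Section 2.3 of \cite{bb}), $W_{m,n}$ increases a.s.\ to a finite limit $W_n^*$ as $m\to-\infty$, and $(W_n^*)_{n\in\Z}$ is a stationary solution of \eqref{eq:kw}. Let $\mu_*$ be the law of its first coordinate. Our subject is the decay of
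\[
D_n:=\dtv(\law{W_n^1},\mu_*),
\]
where $\mathcal{L}$ denotes the law and $\dtv(\mu_1,\mu_2):=|\mu_1-\mu_2|(\R_+)$.

The qualitative theory of such queues is presented in \cite{bb,borovkov,bfl}. For $c=1$, the process $W_n$ eventually coincides with $W_n^*$, which gives a strong law of large numbers, see \cite{gm}. Lovas and R\'asonyi obtained rates by regarding the waiting time as a Markov chain in a random environment. To state their result, put
\[
\Sigma_n:=S_0+\dots+S_{n-1},\qquad T_n:=Z_1+\dots+Z_n,\qquad X_n:=\Sigma_n-cT_n,
\]
and let $M(\theta):=\E[e^{\theta S_0}]$, $\varphi:=\ln M$. The arrivals satisfy a \emph{G\"artner--Ellis condition} on an open interval $U$ if
\[
\Gamma(\alpha):=\lim_{n\to\infty}\frac1n\ln\E[e^{\alpha T_n}]
\]
exists, is finite and is differentiable for $\alpha\in U$.

\begin{theorem}[Lovas and R\'asonyi \cite{lr}]\label{thm:lr}
Let $c=1$. Assume that $Z_0$ is bounded and that the G\"artner--Ellis condition holds around $0$. Assume also that $M(\beta_0)<\infty$ for some $\beta_0>0$ and that $S_0$ has a density which is bounded away from $0$ on compact subsets of $\R_+$. Then $D_n\le C\exp(-\kappa n^{1/3})$ for some $C,\kappa>0$, and bounded measurable functions of the waiting time obey the weak law of large numbers. \hfill$\Box$
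\end{theorem}

A second theorem of \cite{lr} admits inter-arrival times with a doubly exponential tail, under stronger assumptions on the density and with an unspecified power in place of $1/3$. Lovas \cite[Corollary 2.8]{lovas} later reached the power $1/2$ for Markov chains in random environments with a uniform minorization constant, and applied his results to single-server queues. Exponential ergodicity is known for particular dependent inputs, for instance for the Hawkes/GI/1 queue \cite{ch}.

The exact exponent is classical for the GI/GI/1 queue, see \cite{vt}. For several servers, the closest result known to us is due to van Doorn \cite{doorn} (see also \cite[Theorem 3]{gg}). It says that the spectral gap of the M/M/$c$ queue equals that of one fast server precisely when the load is at least a certain threshold.

Our first result characterizes exponential convergence, for any number of servers and any load below $1$. For a non-negative sequence we write $\rate(a_n):=\limsup_{n\to\infty}n^{-1}\ln a_n$, and we define
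\[
\Lambda(\theta):=\rate\left(\E[e^{\theta X_n}]\right),\qquad\theta\ge0.
\]

\begin{theorem}\label{thm:iff}
Under Assumption \ref{basic}, the following are equivalent.
\begin{enumerate}
\item[(i)] $\Lambda(\theta)<0$ for some $\theta>0$.
\item[(ii)] There are $C,\kappa>0$ such that $\P(W_n(w)\ne W_n^*)\le Ce^{Cw^c-\kappa n}$ for all $w\in\X$ and $n\in\N$.
\item[(iii)] There are $C,\kappa>0$ such that $D_n\le Ce^{-\kappa n}$ for all $n\in\N$.
\item[(iv)] $\int e^{\theta x}\mu_*(\dint x)<\infty$ for some $\theta>0$.
\end{enumerate}
In this case, for every $w\in\X$ and every $\mu_*$-integrable $\Phi:\R_+\to\R$,
\begin{equation}\label{eq:lln}
\frac{\Phi(W_1^1(w))+\dots+\Phi(W_n^1(w))}{n}\to\int\Phi\,\dint\mu_*\quad\text{a.s.}
\end{equation}
\end{theorem}

\begin{remark}
{\rm Condition (i) holds if $M(\beta_0)<\infty$ for some $\beta_0>0$ and the G\"artner--Ellis condition holds around $0$. Indeed, Jensen's inequality gives $\Gamma(\alpha)\ge\alpha\E[Z_0]$, with equality at $0$. So $\Gamma'(0)=\E[Z_0]$, and $\Lambda(\theta)=\varphi(\theta)+\Gamma(-c\theta)$ has a negative derivative at $0$. Hence both theorems of \cite{lr} on dependent arrivals hold with an exponential rate and for any $c$, without a density for $S_0$ and without the additional tail assumptions on $Z_0$.

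For $c=1$, the implication from (i) to (ii) is a short consequence of Loynes' construction and Chernoff's bound. The link between $\Lambda$ and the tail of $\mu_*$ is also familiar in that case, see \cite{gw}. For $c\ge2$ the system need not ever empty, and the coupling is the main difficulty.}
\end{remark}

Next we identify the best exponent. For $b\in(0,\infty]$ let
\[
Q_n(b):=\inf\left\{\prod_{k=1}^nM(\theta_k)e^{-c\theta_kZ_k}:\ \theta_k\in\R,\ b\ge\theta_1\ge\dots\ge\theta_n\ge0\right\}.
\]
Let $\pi_n:=\P(X_1>0,\dots,X_n>0)$. This is the probability that the first busy period of a \emph{single} server of speed $c$, fed by the same customers, contains more than $n$ of them.

\begin{theorem}\label{thm:exact}
Let Assumption \ref{basic} hold and let $M(\beta_0)<\infty$ for some $\beta_0>0$. There is $\rho_0<1$, depending only on $c$ and $\law{S_0}$, such that $\rho>\rho_0$ implies
\begin{equation}\label{eq:exact}
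\rate(D_n)=\rate\left(\P(W_n\ne W_n^*)\right)=\rate(\pi_n)=\rate\left(\E[Q_n(\infty)]\right)>-\infty.
\end{equation}
For $c=1$ one may take $\rho_0=\E[S_0]/\sup\varphi'$, the supremum being over the interior of $\{M<\infty\}$.
\end{theorem}

For one server with exponential or gamma service times, for example, $\rho_0=0$. Under a further condition on the arrivals, the exponent takes the form known from the GI/GI/1 queue and the upper limit becomes a limit.

\begin{definition}
The arrivals satisfy the \emph{two-block condition} on an open interval $U$ if they satisfy the G\"artner--Ellis condition on $U$ and, for all $\alpha,\alpha'\in U$ and $0<t<1$,
\[
\rate\left(\E\left[e^{\alpha T_{\lfloor tn\rfloor}+\alpha'(T_n-T_{\lfloor tn\rfloor})}\right]\right)\le t\Gamma(\alpha)+(1-t)\Gamma(\alpha').
\]
\end{definition}

Conditions of this type come from the theory of sample path large deviations, see \cite{dz}. Ours clearly holds on $(-\infty,0)$ for renewal arrivals. By the Perron--Frobenius theorem, it also holds there for Markov renewal arrivals driven by a finite irreducible chain.

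\begin{theorem}\label{thm:explicit}
In the setting of Theorem \ref{thm:exact}, let $\rho>\rho_0$ and let condition (i) of Theorem \ref{thm:iff} hold. Then $\Lambda$ has a unique minimizer $\theta_*>0$. If the two-block condition holds on an interval containing $-c\theta_*$, then
\[
\lim_{n\to\infty}\frac1n\ln D_n=\Lambda(\theta_*).
\]
\end{theorem}

In particular, $D_n^{1/n}\to\min_{\theta\ge0}\E[e^{\theta(S_0-cZ_0)}]$ for every GI/GI/$c$ queue covered by Theorem \ref{thm:exact}. For $c\ge2$ and general service times we have not seen even this case in the literature.

\begin{remark}
{\rm For $c\ge2$ we make no attempt to optimize $\rho_0$, and we do not determine the exponent for $\rho\le\rho_0$. The restriction on the load cannot be dropped, see Remark \ref{rem:low}. Under the hypotheses of Theorem \ref{thm:lr}, convergence is not faster than exponential at any load, see Remark \ref{rem:order}.}
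\end{remark}

Section \ref{frozen} proves the coupling inequality on which all our upper bounds rest. Theorem \ref{thm:iff} is proved in Section \ref{p1}, and Theorems \ref{thm:exact} and \ref{thm:explicit} in Section \ref{p2}.

\section{Coupling in a frozen environment}\label{frozen}

We will use three standard properties of \eqref{eq:kw}. First, $W_n(w)$ is non-decreasing in $w$ for the coordinatewise order. Next, with $|w|:=w^1+\dots+w^c$, every solution satisfies
\begin{gather}
|W_{k+1}|\ge|W_k|+X_{k+1}-X_k,\quad\text{with equality if }W_{k+1}^1>0,\label{eq:work}\\
W_{k+1}^c-W_{k+1}^1\le\max(W_k^c-W_k^1,S_k).\label{eq:spread}
\end{gather}

The next result says that, up to a constant factor, $c$ servers obey the Chernoff bound of one fast server, whatever the arrival times are.

\begin{theorem}\label{thm:frozen}
Let $M(\beta_0)<\infty$ for some $\beta_0>0$. There are $\bt\in(0,\beta_0/(4c)]$ and $C<\infty$, depending only on $c$, $\beta_0$ and $\law{S_0}$, such that
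\begin{equation}\label{eq:frozen}
\P(W_n(w)\ne W_n(0))\le Ce^{c\bt w^c}Q_n(\bt)
\end{equation}
for every deterministic sequence $Z_1,Z_2,\ldots\ge0$, every $w\in\X$ and every $n\ge1$. If $c=1$, this holds with $C=1$ for any $\bt>0$ such that $M(\bt)<\infty$.
\end{theorem}

In the rest of this section the $Z_k$ are deterministic, and $\F_k$ is the sigma-algebra generated by $S_0,\dots,S_{k-1}$. Constants depend only on $c$, $\beta_0$ and $\law{S_0}$, and $C$ may change from line to line.

Let $F_\theta(\dint s):=e^{\theta s}\,\P(S_0\in\dint s)/M(\theta)$. We call a law $\tP$ of $(S_k)_{k\in\N}$ \emph{tilted} if it makes the $S_k$ independent, each with a law in $\{F_\theta:0\le\theta\le\beta_0/2\}$. For such $\theta$,
\begin{equation}\label{eq:tilt}
\int e^{\beta_0s/2}F_\theta(\dint s)\le M(\beta_0),\qquad F_\theta\ge\frac{F_0}{M(\beta_0)}\ \text{ as measures},
\end{equation}
and $F_\theta$ is stochastically larger than $F_0$. In particular, the fourth moments of these laws are bounded, and their variances are at least $\mathrm{Var}(S_0)/M(\beta_0)>0$.

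The plan is to show that the capacity left unused before coupling has an exponential moment, uniformly over arrival sequences and tilted laws. We begin with a renovating event in the sense of Borovkov \cite{borovkov}: when service times are non-decreasing, the servers are used in cyclic order.

\begin{lemma}\label{lem:renov}
Let $L$ be a positive multiple of $c$ and let $u\ge0$. If $S_0\le\dots\le S_{L-1}\le a$ and $cu+aL\le cT_L$, then $W_L(u\one)=W_L(0)$.
\end{lemma}
\begin{proof}
Put $d_{-c}=\dots=d_{-1}:=u$ and $d_k:=\max(T_k,d_{k-c})+S_k$ for $0\le k<L$. By induction, $(d_k)$ is non-decreasing and
\[
W_k(u\one)=\left((d_{k-c}-T_k)_+,\dots,(d_{k-1}-T_k)_+\right),\qquad 0\le k\le L.
\]
Let $(d_k^0)$ be the same sequence for $u=0$. Another induction shows that
\[
d_k=\max\left(d_k^0,\ u+S_k+S_{k-c}+S_{k-2c}+\cdots\right),\qquad0\le k<L,
\]
where the sum runs over non-negative indices. The second entry is at most $u+aL/c\le T_L$. Hence $(d_k-T_L)_+=(d_k^0-T_L)_+$.
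\end{proof}

An arbitrary arrival sequence might let a server become idle only after a run of unusually short services, leaving no room for this event. To exclude this, we bound the time that a random walk spends near an arbitrary barrier before crossing it.

\begin{lemma}\label{lem:barrier}
There is a constant $C$ with the following property. Let $\tP$ be tilted, let $(b_k)_{k\in\N}$ be any real sequence and put $\chi:=\inf\{k\in\N:\Sigma_k\le b_k\}$. Then, for all $r\in\N$ and $x\ge0$,
\[
\sum_{i=0}^\infty\tP(i<\chi,\ \Sigma_i\le b_{i+r}+x)\le C(1+r+x)^2.
\]
\end{lemma}
\begin{proof}
Let $U_k:=\Sigma_k-\tE[\Sigma_k]$ and $\bar b_k:=b_k-\tE[\Sigma_k]$. Fix a horizon $n$ and put
\[
A_r(x):=\sum_{i=0}^{n-r}\tP(i<\chi,\ U_i\le\bar b_{i+r}+x),\qquad r\in\N,\ x\in\R.
\]
Note that $A_0(0)=0$. For $r\ge1$, the centred variable $\zeta_{i,r}:=(U_i-U_{i+r})/\sqrt r$ is independent of $\F_i$. Its variance is bounded away from $0$, and $\tE[\zeta_{i,r}^4]\le K$ for a constant $K$.

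Suppose that $i<\chi$, $U_i\le\bar b_{i+r}+x$ and $\zeta_{i,r}\ge y$. Then $U_{i+r}\le\bar b_{i+r}+x-y\sqrt r$, and either $i<\chi\le i+r$ or $i+r<\chi$. Summing over $i$ gives
\begin{equation}\label{eq:forward}
A_r(x)\,\inf_i\tP(\zeta_{i,r}\ge y)\le r+A_0(x-y\sqrt r).
\end{equation}
Take a positive integer $m$ with $m^4\ge2K$. With $y=-m$, Markov's inequality yields
\begin{equation}\label{eq:forward2}
A_r(x)\le2r+2A_0(x+m\sqrt r).
\end{equation}
Choose an integer $\ell\ge1$ such that $4K\sum_{j\ge\ell}j^{-4}(j+2+m)^2\le1$. By the Berry--Esseen theorem for independent summands, there are constants $r_0\ge1$ and $q>0$ such that $\tP(\zeta_{i,r}\ge\ell+1)\ge q$ for all $i$ and all $r\ge r_0$. For such $r$, \eqref{eq:forward} gives $A_r((\ell+1)\sqrt r)\le r/q$.

Let $\Psi:=\sup_{r\ge r_0}A_0(\sqrt r)/r$, which is at most $n+1$. In the sum defining $A_0(\sqrt r)$, bound the first $r$ terms by $1$. The event in the term with index $i+r$ implies $i<\chi$ and $U_i\le\bar b_{i+r}+(1+\zeta_{i,r})\sqrt r$. Distinguishing the cases $\zeta_{i,r}<\ell$ and $j\le\zeta_{i,r}<j+1$ with $j\ge\ell$, we obtain for $r\ge r_0$
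\begin{align*}
A_0(\sqrt r)&\le r+A_r((\ell+1)\sqrt r)+\sum_{j\ge\ell}Kj^{-4}A_r((j+2)\sqrt r)\\
&\le r+\frac rq+2K\sum_{j\ge\ell}j^{-4}\left(r+\Psi(j+2+m)^2r\right)
\le r\left(1+\frac1q+\frac{1+\Psi}2\right),
\end{align*}
where \eqref{eq:forward2} was used in the second step. Thus $\Psi\le3+2/q$.

It follows that $A_0(x)\le C(1+x^2)$ and, by \eqref{eq:forward2}, that $A_r(x)\le C(1+r+x^2)$ for $x\ge0$, uniformly in $n$. Finally, $\Sigma_i\le b_{i+r}+x$ implies $U_i\le\bar b_{i+r}+x+Cr$, because the means of the $S_k$ are bounded. Let $n\to\infty$.
\end{proof}

While no server is idle, the workloads are described by the sequence
\[
V_0:=0,\qquad V_{k+1}:=\mathcal{R}(V_k+S_k\mathbf{e}).
\]
Clearly $|V_k|=\Sigma_k$. We measure its imbalance by $\Delta_k:=cV_k^c-\Sigma_k$. Since $\Delta_k\ge V_k^c-V_k^1\ge0$, we have
\begin{equation}\label{eq:imb}
\Sigma_k\le cV_k^1+c\Delta_k.
\end{equation}
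Moreover, $V_{k+1}^c=\max(V_k^c,V_k^1+S_k)$ and $cV_k^1\le\Sigma_k$. By induction,
\begin{equation}\label{eq:graham}
\Delta_k\le\max_{0\le i<k}\left(cS_i-(\Sigma_k-\Sigma_i)\right),\qquad k\ge1.
\end{equation}
Estimates of this kind go back to \cite{kw} and \cite{graham}. From now on $\beta:=\beta_0/(4c)$.

\begin{lemma}\label{lem:imbalance}
There is a constant $C$ such that, in the setting of Lemma \ref{lem:barrier},
\[
\tE\left[\sum_{k=1}^\infty e^{\beta\Delta_k}1_{\{k\le\chi,\ \Sigma_k\le b_k+x+c\Delta_k\}}\right]\le C(1+x)^2,\qquad x\ge0.
\]
\end{lemma}
\begin{proof}
For $r\ge1$ let $\xi_{i,r}:=cS_i-(\Sigma_{i+r}-\Sigma_i)$, which is independent of $\F_i$. By \eqref{eq:tilt} and stochastic domination,
\[
\tP(\xi_{i,r}\ge j)\le e^{-2\beta j}M(\beta_0)M(-2\beta)^{r-1},\qquad\text{where }M(-2\beta)<1.
\]
Suppose that the index $k$ contributes to the sum. By \eqref{eq:graham}, we can write $k=i+r$ with $r\ge1$ and $\xi_{i,r}\ge\Delta_k\ge0$. With $j:=\lfloor\xi_{i,r}\rfloor$ we then have $i<\chi$ and $\Sigma_i\le b_{i+r}+x+c(j+1)$. Summing over $i$ by Lemma \ref{lem:barrier}, we bound the expectation by
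\[
C\sum_{r\ge1}\sum_{j\ge0}e^{\beta(j+1)}e^{-2\beta j}M(-2\beta)^{r-1}\left(1+r+x+c(j+1)\right)^2.
\]
This is at most a constant multiple of $(1+x)^2$.
\end{proof}

For $u\ge0$ define
\begin{gather*}
\tau:=\inf\{k\in\N:W_k(u\one)=W_k(0)\},\\
Y_k:=-cu-X_k,\qquad J_k:=Y_k+cW_k^c(u\one).
\end{gather*}
Thus $Y_k$ is the excess of capacity over work up to the arrival of customer $k$. We have $Y_k\le J_k$ and $J_0=0$. If $k+1<\tau$, then $W_{k+1}(u\one)\ne0$, so $W_{k+1}^c(u\one)\le W_k^c(u\one)+S_k-Z_{k+1}$. Therefore
\begin{equation}\label{eq:J}
J_{k+1}\le J_k+cS_k\qquad\text{whenever }k+1<\tau.
\end{equation}
The next lemma describes one attempt at coupling. The attempt may last arbitrarily long, but it wastes little capacity.

\begin{lemma}\label{lem:attempt}
There are constants $p>0$ and $C$ with the following property. For every arrival sequence and every $u\ge0$ there are an $(\F_k)$-stopping time $\sigma\in\{1,2,\dots,\infty\}$ and a random variable $\Xi\ge0$ such that
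\begin{enumerate}
\item[(a)] $Y_k\le\Xi$ for all $k<\min(\sigma,\tau)$, and $J_\sigma\le\Xi$ on $\{\sigma<\tau\}$;
\item[(b)] $\tP(\sigma<\tau)\le1-p$ and $\tE[e^{\beta\Xi}]\le C$ for every tilted $\tP$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $S_0$ is not constant, we can choose $a,\eps>0$ such that $\P(S_0\le a)>0$ and $a':=a+(c+1)\eps<\E[S_0]$. Let $L$ be a large multiple of $c$, to be fixed below. By \eqref{eq:tilt} and symmetry, for every $j$,
\begin{equation}\label{eq:p0}
\tP(S_j\le\dots\le S_{j+L-1}\le a)\ge p_0:=\frac1{L!}\left(\frac{\P(S_0\le a)}{M(\beta_0)}\right)^L.
\end{equation}
We prove the lemma with $p=p_0/2$. Put $\hat u:=u+aL/c$.

If $\hat u\le T_L$, take $\sigma:=L$ and $\Xi:=c\Sigma_L$. Then (a) follows from \eqref{eq:J}, and (b) from Lemma \ref{lem:renov}, \eqref{eq:p0} and \eqref{eq:tilt}.

Assume from now on that $\hat u>T_L$, and let
\[
\nu:=\inf\{k\in\N:\hat u+V_k^1\le T_k\}>L.
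\]
For $k<\nu$ we have $c\hat u+X_k\ge c(\hat u+V_k^1-T_k)>0$, so
\begin{equation}\label{eq:before}
Y_k\le aL,\qquad k<\nu.
\end{equation}
Also, $W_k(\hat u\one)=(V_k+(\hat u-T_k)\one)_+$ for finite $k\le\nu$. This vector dominates $W_k(u\one)$, which is non-zero before $\tau$. Hence
\begin{equation}\label{eq:top}
cW_k^c(u\one)\le\Delta_k+X_k+c\hat u,\qquad k\le\nu,\ k<\tau.
\end{equation}
Consider the non-decreasing barrier
\[
b_k:=cT_{k+L}-c\hat u-(a+\eps)L
\]
and its crossing time $\chi$, as in Lemma \ref{lem:barrier}. Since $b_0<0$, we have $\chi\ge1$. Set
\[
\eta:=\min(\nu,\chi),\qquad\sigma:=\eta+L,\qquad
\Xi:=aL+1_{\{\eta<\infty\}}\left(\Delta_\eta+c(\Sigma_{\eta+L}-\Sigma_\eta)\right).
\]
By \eqref{eq:top}, $J_\eta\le\Delta_\eta+aL$ on $\{\eta<\tau\}$. Together with \eqref{eq:J} and \eqref{eq:before}, this proves (a).

If $\nu<\infty$, then \eqref{eq:imb} gives
\begin{equation}\label{eq:nu}
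\Sigma_\nu\le cT_\nu-c\hat u+c\Delta_\nu=b_{\nu-L}+(a+\eps)L+c\Delta_\nu.
\end{equation}
So $\Sigma_\eta\le b_\eta+(a+\eps)L+c\Delta_\eta$ on $\{\eta<\infty\}$, whether $\eta=\nu$ or $\eta=\chi$. Lemma \ref{lem:imbalance} yields
\begin{equation}\label{eq:Deta}
\tE\left[e^{\beta\Delta_\eta}1_{\{\eta<\infty\}}\right]\le CL^2,
\end{equation}
with $C$ independent of $L$.

Next suppose that $\nu<\chi$ and $\Delta_\nu\le\eps L$. Then $i:=\nu-L$ satisfies $0\le i<\chi$, and \eqref{eq:nu} gives
\[
b_i<\Sigma_i\le\Sigma_{i+L}\le b_i+a'L.
\]
In particular, $\Sigma_i\le b_i+a'L$ and $\Sigma_{i+L}-\Sigma_i\le a'L$. For a fixed $i$, the latter event is independent of $\F_i$ and has $\tP$-probability at most $\P(\Sigma_L\le a'L)$. We sum over $i$ by Lemma \ref{lem:barrier} with $r=0$, and we apply Markov's inequality to \eqref{eq:Deta}. For the event $G:=\{\eta=\chi<\infty,\ \Delta_\eta\le\eps L\}\in\F_\eta$ this gives
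\[
\tP(\{\eta<\infty\}\setminus G)\le CL^2\left(\P(\Sigma_L\le a'L)+e^{-\beta\eps L}\right),
\]
again with $C$ independent of $L$. As $a'<\E[S_0]$, both terms in the bracket decay exponentially. We now fix $L$ so that the right-hand side is at most $1/2$. This choice does not depend on $u$, on $\tP$ or on the arrivals.

On $G\cap\{\eta<\tau\}$, \eqref{eq:top} and $\Sigma_\eta\le b_\eta$ give
\[
cW_\eta^c(u\one)\le\eps L+b_\eta-cT_\eta+c\hat u=c(T_{\eta+L}-T_\eta)-aL.
\]
By monotonicity, Lemma \ref{lem:renov} applied from index $\eta$, and \eqref{eq:p0}, we get $\tP(\tau\le\sigma\mid\F_\eta)\ge p_0$ on $G$. Since $\sigma<\tau$ forces $\eta<\infty$,
\[
\tP(\sigma<\tau)\le\tP(\{\eta<\infty\}\setminus G)+(1-p_0)\tP(G)\le1-p_0/2.
\]
Finally, conditioning on $\F_\eta$ and using \eqref{eq:tilt} and \eqref{eq:Deta}, we find that $\tE[e^{\beta\Xi}]\le e^{\beta aL}(1+CL^2M(\beta_0)^L)$.
\end{proof}

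\begin{proof}[Proof of Theorem \ref{thm:frozen}.]
By Lemma \ref{lem:attempt} and Jensen's inequality, there is a constant $\bt\in(0,\beta]$ for which always $\tE[e^{\bt\Xi}]\le1+p/2$. Since $\Xi\ge0$, it follows that $\tE[e^{\bt\Xi}1_{\{\sigma<\tau\}}]\le1-p/2$. Let
\[
H_N:=\max\left(\{0\}\cup\{Y_k:k\le N,\ k<\tau\}\right),\qquad g_N:=\sup\tE[e^{\bt H_N}],
\]
where the supremum is over all $u\ge0$, all arrival sequences and all tilted laws. Then $g_0=1$.

On $\{\sigma<\tau\}$, restart the two systems at index $\sigma$ from $u'\one$ and $0$, where $u':=W_\sigma^c(u\one)$. Mark the resulting quantities with a prime. Monotonicity gives $\tau\le\sigma+\tau'$, and by definition $Y_{\sigma+k}=J_\sigma+Y_k'$. As $\sigma\ge1$, part (a) of Lemma \ref{lem:attempt} shows that
\[
e^{\bt H_N}\le e^{\bt\Xi}+1_{\{\sigma<\tau\}}e^{\bt J_\sigma}e^{\bt H_{N-1}'}.
\]
Given $\F_\sigma$, the level $u'$ and the remaining arrivals are fixed, and the remaining service times have a tilted law. Using $J_\sigma\le\Xi$, we obtain $g_N\le1+p/2+(1-p/2)g_{N-1}$. By induction, $g_N\le1+2/p$ for all $N$.

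Now let $u:=w^c$. By monotonicity, $W_n(w)\ne W_n(0)$ implies $\tau>n$. Take $\bt\ge\theta_1\ge\dots\ge\theta_n\ge0$, put $\theta_k:=0$ for $k>n$, and let $S_{k-1}$ have law $F_{\theta_k}$ under $\tP$. On $\{\tau>n\}$, summation by parts gives
\begin{equation}\label{eq:abel}
-\sum_{k=1}^n\theta_k(X_k-X_{k-1})=-\sum_{k=1}^n(\theta_k-\theta_{k+1})X_k\le\bt(cu+H_n).
\end{equation}
Consequently,
\begin{align*}
\P(\tau>n)&=\tE\left[e^{-\sum_{k=1}^n\theta_k(X_k-X_{k-1})}1_{\{\tau>n\}}\right]\prod_{k=1}^nM(\theta_k)e^{-c\theta_kZ_k}\\
&\le(1+2/p)\,e^{c\bt u}\prod_{k=1}^nM(\theta_k)e^{-c\theta_kZ_k}.
\end{align*}
Taking the infimum proves \eqref{eq:frozen}. If $c=1$, then $W_k(u)=u+X_k>0$ for $k<\tau$. So $H_n=0$, and the last computation gives $C=1$ for any $\bt$ with $M(\bt)<\infty$.
\end{proof}

\section{Proof for arbitrary load}\label{p1}

We return to random arrivals. Write $\Lambda=\varphi+\psi$, where $\psi(\theta):=\rate(\E[e^{-c\theta T_n}])$. The function $\psi$ is convex, and Jensen's inequality gives
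\begin{equation}\label{eq:psi}
-c\theta\,\E[Z_0]\le\psi(\theta)\le0,\qquad\theta\ge0.
\end{equation}
So $\Lambda$ is finite exactly where $M$ is. It is strictly convex there, because $S_0$ is not constant.

\begin{lemma}\label{lem:upper}
Let $M(\beta_0)<\infty$ for some $\beta_0>0$, and let $\bt$ be as in Theorem \ref{thm:frozen}. There is $C<\infty$ such that
\[
\P(W_n(w)\ne W_n^*)\le Ce^{c\bt w^c}\sum_{k\ge n}\E[Q_k(\bt)],\qquad w\in\X,\ n\ge1.
\]
\end{lemma}
\begin{proof}
If $W_n(w)\ne W_n^*$, then either $W_n(w)\ne W_n(0)$ or $W_{m-1,n}\ne W_{m,n}$ for some $m\le0$. The first event is covered by Theorem \ref{thm:frozen}, after conditioning on the arrivals. For the others, note that $W_{m-1,m}^c\le S_{m-1}$. Conditioning also on $S_{m-1}$ and using stationarity, we get
\[
\P(W_{m-1,n}\ne W_{m,n})\le CM(c\bt)\,\E[Q_{n-m}(\bt)].
\]
Here $M(c\bt)<\infty$, and it remains to sum over $m$.
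\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iff}.]
Assume (i). Then $S_0$ has an exponential moment, and by convexity $\Lambda(\theta)<0$ for some $\theta\in(0,\bt]$. The constant choice $\theta_1=\dots=\theta_k=\theta$ shows that $\E[Q_k(\bt)]\le\E[e^{\theta X_k}]$, so Lemma \ref{lem:upper} gives (ii).

Assume (ii). Then (iii) follows from $D_n\le2\P(W_n\ne W_n^*)$. Moreover, almost surely $W_n(w)=W_n^*$ for all large $n$. The process $(S_n,Z_n)_{n\in\Z}$ is ergodic, being the product of an i.i.d.\ process and an ergodic one. Its factor $(W_n^*)$ is therefore ergodic too, and Birkhoff's theorem gives \eqref{eq:lln}.

For the remaining implications we use two facts. First, $\P(T_N\le AN)\ge3/4$ for $A:=4\E[Z_0]$ and all $N\ge1$. Second, if $N\ge c$, $x\ge0$ and $S_0,\dots,S_{c-1}>T_N+x$, then $W_N^1>x$, because the first $c$ customers occupy all the servers beyond time $T_N+x$.

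Assume (iii). Choose $x$ with $\mu_*([0,x])\ge3/4$, and let $N:=n+c$. The event $\{W_{c,N}^1\le x,\ T_N\le AN\}$ has probability at least $1/2$ and is independent of $S_0,\dots,S_{c-1}$. Since $W_{c,N}\le W_N\le W_N^*$ and $W_{c,N}$ has the law of $W_n$,
\[
\tfrac12\P(S_0>x+AN)^c\le\P(W_{c,N}^1\le x<W_N^1)\le\P(W_n^1\le x)-\mu_*([0,x])\le D_n.
\]
So $S_0$ has an exponential moment. As $W_n^1\le\Sigma_n$, we have
\[
\mu_*\left((2n\E[S_0],\infty)\right)\le D_n+\P(\Sigma_n>2n\E[S_0]).
\]
Both terms decay exponentially, which proves (iv).

Assume (iv). For $x\ge0$ we have $\mu_*((x,\infty))\ge\P(W_c^1>x)\ge\frac34\P(S_0>x+Ac)^c$, so $S_0$ again has an exponential moment. By \eqref{eq:work} and \eqref{eq:spread},
\begin{equation}\label{eq:XW}
X_n\le|W_n|\le cW_n^1+c\max_{0\le i<n}S_i.
\end{equation}
For small $\theta>0$, the Cauchy--Schwarz inequality now gives
\[
\E[e^{\theta X_n}]^2\le nM(2c\theta)\int e^{2c\theta x}\mu_*(\dint x)<\infty,
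\]
so $\Lambda(\theta)\le0=\Lambda(0)$. By strict convexity $\Lambda(\theta/2)<0$, which is (i).
\end{proof}

\section{Proofs for high load}\label{p2}

In this section $M(\beta_0)<\infty$ for some $\beta_0>0$. If $c\ge2$, we take $\bt$ from Theorem \ref{thm:frozen} and put $\rho_0:=\E[S_0]/\varphi'(\bt)$. This is below $1$ because $\varphi$ is strictly convex. If $c=1$, we take $\rho_0$ as in Theorem \ref{thm:exact}. Given $\rho>\rho_0$, we then choose $\bt>0$ in the interior of $\{M<\infty\}$ with $\varphi'(\bt)>\E[Z_0]$. In both cases Lemma \ref{lem:upper} applies, $M$ is finite in a neighbourhood of $\bt$, and $\rho>\rho_0$ gives
\begin{equation}\label{eq:high}
c\,\E[Z_0]<\varphi'(\bt).
\end{equation}

Our lower bounds come from the events
\[
B_N(\delta):=\left\{\max_{0\le i<N}S_i\le\sqrt N,\ \ X_l\ge3c\sqrt N\text{ for all }\delta N\le l\le N\right\},\qquad0<\delta<1.
\]
The first lemma holds at every load.

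\begin{lemma}\label{lem:lower}
If $1\le n\le(1-\delta)N$, then $\P(B_N(\delta))\le N\min(D_n,\pi_n)$.
\end{lemma}
\begin{proof}
Put $m:=N-n\ge\delta N$ and suppose that $B_N(\delta)$ occurs. Let $j$ be the last index in $[m,N]$ with $W_{m,j}^1=0$. By \eqref{eq:spread}, $|W_{m,j}|\le c\sqrt N$. By \eqref{eq:work},
\[
cW_{m,N}^1\le|W_{m,j}|+X_N-X_j\le X_N-2c\sqrt N.
\]
Comparing with \eqref{eq:XW}, we see that $W_{m,N}^1+\sqrt N\le W_N^1\le N^{3/2}$.

Let $f(x):=\min(x,N^{3/2})$. Since always $W_{m,N}\le W_N\le W_N^*$, and $W_{m,N}$ has the law of $W_n$,
\[
\sqrt N\,\P(B_N(\delta))\le\int f\,\dint\mu_*-\E[f(W_n^1)]\le N^{3/2}D_n.
\]

For the second bound, let $i$ be the last index in $[0,N]$ with $X_i\le0$. On $B_N(\delta)$ we have $i<\delta N$, so $X_{i+l}-X_i>0$ for $1\le l\le n$. A union bound over $i$ and stationarity give $\P(B_N(\delta))\le N\pi_n$.
\end{proof}

Let $h(\theta):=\theta\varphi'(\theta)-\varphi(\theta)$. We have $h(0)=0$ and $h(\theta)>0$ for $\theta>0$.

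\begin{lemma}\label{lem:cap}
If \eqref{eq:high} holds, then $\rate(\E[Q_n(\bt)])>-h(\bt)$.
\end{lemma}
\begin{proof}
Let $I:=\max_{0\le\theta\le\bt}(c\theta\E[Z_0]-\varphi(\theta))$. For $\theta>0$, \eqref{eq:high} and convexity give
\[
c\theta\E[Z_0]-\varphi(\theta)<\theta\varphi'(\bt)-\varphi(\theta)\le h(\bt).
\]
At $\theta=0$ the left-hand side is $0<h(\bt)$. So $I<h(\bt)$.

For $\bt\ge\theta_1\ge\dots\ge\theta_n\ge0$, summation by parts shows that
\[
\sum_{k=1}^n\theta_k(Z_k-\E[Z_0])\le\bt\max_{0\le k\le n}(T_k-k\E[Z_0]).
\]
The right-hand side is a.s.\ $o(n)$ by the ergodic theorem. Hence, for each $\eps>0$, $\P(Q_n(\bt)\ge e^{-n(I+\eps)})\to1$, and $\rate(\E[Q_n(\bt)])\ge-I$.
\end{proof}

The next lemma shows that the optimal parameters in $Q_n(\bt)$ produce a long busy period after an initial, expensive stretch.

\begin{lemma}\label{lem:dual}
There are $\delta_0\in(0,1)$ and $K<\infty$ such that, for every $\delta\in(0,\delta_0]$, there is $N_0\ge1$ with
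\[
\E[Q_n(\bt)]\le\sum_{N=0}^ne^{-(n-N)h(\bt)}q_N,\qquad n\ge1.
\]
Here $q_N:=1$ for $N<N_0$, and $q_N:=2e^{K\delta N}\P(B_N(\delta))$ for $N\ge N_0$.
\end{lemma}
\begin{proof}
Choose $\delta_0\in(0,1)$ with $M(\bt+2\delta_0)<\infty$. On $[0,\bt+\delta_0]$ the function $\varphi''$ is bounded, and $\varphi''\ge v$ and $h'\le K-1$ for some $v>0$ and $K<\infty$.

Fix a realization of the arrivals. Let $(\theta_k)$ minimize $\sum_{k=1}^n(\varphi(\theta_k)-c\theta_kZ_k)$ over the compact set $\bt\ge\theta_1\ge\dots\ge\theta_n\ge0$. Let $j$ be the number of indices with $\theta_k=\bt$, and let $N:=n-j$. Three kinds of small perturbation respect the constraints: lowering $\theta_1,\dots,\theta_j$ by a common amount; raising $\theta_{j+1},\dots,\theta_{j+l}$ by a common amount; and multiplying $\theta_{j+1},\dots,\theta_n$ by a common factor near $1$. They give, respectively,
\begin{gather}
cT_j\ge j\varphi'(\bt),\label{eq:kkt1}\\
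\sum_{k=j+1}^{j+l}(\varphi'(\theta_k)-cZ_k)\ge0,\qquad1\le l\le N,\label{eq:kkt2}\\
\sum_{k=j+1}^n\theta_k(\varphi'(\theta_k)-cZ_k)=0.\label{eq:kkt3}
\end{gather}
With $R:=\sum_{k=j+1}^nh(\theta_k)\ge0$, relations \eqref{eq:kkt1} and \eqref{eq:kkt3} imply
\begin{equation}\label{eq:Qsplit}
Q_n(\bt)\le e^{-jh(\bt)}e^{-R}.
\end{equation}

Let $B_{j,N}$ be the event $B_N(\delta)$ for the input shifted by $j$. Let $\widehat\P$ make the variables $S_{k-1}$, $j<k\le n$, independent with laws $F_{\theta_k+\delta}$. The following three estimates are uniform in $n$ and in the arrivals.
\begin{itemize}
\item By \eqref{eq:kkt2}, the $\widehat\P$-mean of $X_{j+l}-X_j$ is at least $v\delta l$. By Kolmogorov's maximal inequality, $X_{j+l}-X_j\ge v\delta^2N/2$ holds for all $\delta N\le l\le N$ with $\widehat\P$-probability $1-O(1/N)$.
\item The $\widehat\P$-probability that one of these $N$ service times exceeds $\sqrt N$ is at most $NM(\bt+2\delta_0)e^{-\delta_0\sqrt N}$.
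\item The logarithm of the density of $\widehat\P$ with respect to the original law has $\widehat\P$-mean $\sum_{k>j}h(\theta_k+\delta)\le R+(K-1)\delta N$ and variance $O(N)$. So it is at most $R+K\delta N$ with $\widehat\P$-probability $1-O(1/N)$.
\end{itemize}
Hence there is $N_0$, independent of $n$ and of the arrivals, such that for $N\ge N_0$
\[
\P(B_{j,N}\mid(Z_k)_{k\in\Z})\ge\tfrac12e^{-R-K\delta N}.
\]
Insert this in \eqref{eq:Qsplit}, and use $R\ge0$ when $N<N_0$. Bound the result by the sum over all possible values of $N$, with $j=n-N$. Taking expectations and using stationarity proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}.]
Let $\gamma:=\rate(\E[Q_n(\bt)])$. Since $Q_n\le1$, Lemma \ref{lem:cap} gives $-h(\bt)<\gamma\le0$. We have
\begin{equation}\label{eq:chain1}
\rate(D_n)\le\rate\left(\P(W_n\ne W_n^*)\right)\le\gamma.
\end{equation}
The second inequality is trivial if $\gamma=0$ and follows from Lemma \ref{lem:upper} otherwise.

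On $\{X_1>0,\dots,X_n>0\}$, the identity in \eqref{eq:abel} shows that $\sum_k\theta_k(X_k-X_{k-1})\ge0$ for all $\theta_1\ge\dots\ge\theta_n\ge0$. Markov's inequality, applied conditionally on the arrivals, gives $\pi_n\le\E[Q_n(\infty)]$. So
\begin{equation}\label{eq:chain2}
\rate(\pi_n)\le\rate\left(\E[Q_n(\infty)]\right)\le\gamma.
\end{equation}

Let $\gamma':=\min(\rate(D_n),\rate(\pi_n))$. Lemma \ref{lem:lower} with $n=\lfloor(1-\delta)N\rfloor$ gives $\rate(q_N)\le K\delta+(1-\delta)\gamma'$. By Lemma \ref{lem:dual},
\[
\gamma\le\max\left(-h(\bt),\ K\delta+(1-\delta)\gamma'\right).
\]
As $\gamma>-h(\bt)$, letting $\delta\to0$ yields $\gamma\le\gamma'$. Thus all terms in \eqref{eq:chain1} and \eqref{eq:chain2} equal $\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:explicit}.]
By convexity and \eqref{eq:psi}, the function $\psi(\theta)+c\theta\E[Z_0]$ is continuous and non-decreasing on $[0,\infty)$. By \eqref{eq:high}, the convex function $\varphi(\theta)-c\theta\E[Z_0]$ has a positive derivative at $\bt$. Their sum $\Lambda$ therefore attains its minimum at some $\theta_*\in[0,\bt)$. The minimizer is unique by strict convexity and positive by (i). Theorem \ref{thm:exact} and the constant choice $\theta_k=\theta_*$ give $\rate(D_n)\le\Lambda(\theta_*)$.

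For the lower bound, note that $\Lambda$ is differentiable near $\theta_*$, with $\Lambda'(\theta_*)=0$. Being convex, it is continuously differentiable there. Take $\theta\in(\theta_*,\bt)$ close to $\theta_*$ and put $\alpha:=-c\theta$, so that $\Lambda'(\theta)=\varphi'(\theta)-c\Gamma'(\alpha)>0$. Let $\P_N$ have density $e^{\theta X_N}/\E[e^{\theta X_N}]$ with respect to $\P$. For $0<t\le1$ and small $|s|$, the two-block condition gives
\[
\limsup_{N\to\infty}\frac1N\ln\E_N\left[e^{sT_{\lfloor tN\rfloor}}\right]\le t\left(\Gamma(\alpha+s)-\Gamma(\alpha)\right).
\]
Chernoff's bound, with small $s$ of either sign, shows that $T_{\lfloor tN\rfloor}/N\to t\Gamma'(\alpha)$ in $\P_N$-probability. Under $\P_N$ the variables $S_0,\dots,S_{N-1}$ are i.i.d.\ with law $F_\theta$, so also $\Sigma_{\lfloor tN\rfloor}/N\to t\varphi'(\theta)$. Both processes are monotone in $t$ and the limits are continuous, so the convergence is uniform in $t$. Thus
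\[
\frac1N\max_{0\le l\le N}|X_l-l\Lambda'(\theta)|\to0\quad\text{in $\P_N$-probability.}
\]
For large $N$, the event $B_N(\delta)\cap\{X_N\le2N\Lambda'(\theta)\}$ then has $\P_N$-probability at least $1/2$. Hence
\[
\P(B_N(\delta))\ge\tfrac12e^{-2N\theta\Lambda'(\theta)}\,\E[e^{\theta X_N}].
\]
By the G\"artner--Ellis condition, $N^{-1}\ln\E[e^{\theta X_N}]\to\Lambda(\theta)$. Lemma \ref{lem:lower} with $N=\lceil n/(1-\delta)\rceil$ now gives
\[
\liminf_{n\to\infty}\frac1n\ln D_n\ge\frac{\Lambda(\theta)-2\theta\Lambda'(\theta)}{1-\delta}.
\]
Let $\delta\to0$ and $\theta\downarrow\theta_*$.
\end{proof}

\begin{remark}\label{rem:order}
{\rm Let the load be arbitrary and suppose that $\P(S_0>c\E[Z_0])>0$, as is the case in Theorem \ref{thm:lr}. Choose $s'>s>c\E[Z_0]$ with $q:=\P(s\le S_0\le s')>0$. By the ergodic theorem, the conditional probability of $B_{2n}(1/2)$ given $S_0,\dots,S_{2n-1}\in[s,s']$ tends to $1$. Lemma \ref{lem:lower} then gives $D_n\ge q^{2n}/(4n)$ for large $n$. So the exponential order in Theorem \ref{thm:iff} cannot be improved for such queues.}
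\end{remark}

\begin{remark}\label{rem:low}
{\rm Formula \eqref{eq:exact} can fail at low load. Let $c=2$, $Z_n\equiv3$, and let $S_0$ be standard exponential, so that $\rho=1/6$. The choice $\theta_k=5/6$ gives $\rate(\E[Q_n(\infty)])\le\ln6-5<-3$.

On the other hand, for $n\ge1$ the events $\{S_0>3(n+1)\}$, $\{W_{1,n}=0\}$ and $\{S_n>3\}$ are independent. On their intersection $W_{1,n+1}^1=0<W_{n+1}^1$. Therefore
\[
D_n\ge\P(W_n^1=0)-\P(W_{n+1}^1=0)\ge e^{-3(n+2)}\,\P(W_0^*=0).
\]
The last probability is positive, since a long enough run of service times below $1$ empties the system from any bounded set of states. Hence $\rate(D_n)\ge-3$.}
\end{remark}

\begin{thebibliography}{99}

\bibitem{bb} F. Baccelli and P. Br\'emaud. \emph{Elements of Queueing Theory}. 2nd edition, Springer, 2003.

\bibitem{borovkov} A. A. Borovkov. \emph{Ergodicity and Stability of Stochastic Processes}. Wiley, 1998.

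\bibitem{bfl} A. Brandt, P. Franken and B. Lisek. \emph{Stationary Stochastic Models}. Wiley, 1990.

\bibitem{ch} X. Chen and G. Hong. Steady-state analysis and online learning for queues with Hawkes arrivals. arXiv:2311.02577, 2023.

\bibitem{dz} A. Dembo and T. Zajic. Large deviations: from empirical mean and measure to partial sums process. \emph{Stochastic Process. Appl.}, 57:191--224, 1995.

\bibitem{doorn} E. A. van Doorn. \emph{Stochastic Monotonicity and Queueing Applications of Birth-Death Processes}. Springer, 1981.

\bibitem{gg} D. Gamarnik and D. A. Goldberg. On the rate of convergence to stationarity of the M/M/N queue in the Halfin--Whitt regime. \emph{Ann. Appl. Probab.}, 23:1879--1912, 2013.

\bibitem{gw} P. W. Glynn and W. Whitt. Logarithmic asymptotics for steady-state tail probabilities in a single-server queue. \emph{J. Appl. Probab.}, 31A:131--156, 1994.

\bibitem{graham} R. L. Graham. Bounds for certain multiprocessing anomalies. \emph{Bell System Tech. J.}, 45:1563--1581, 1966.

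\bibitem{gm} L. Gy\"orfi and G. Morvai. Queueing for ergodic arrivals and services. In \emph{Limit Theorems in Probability and Statistics}, 127--141, J. Bolyai Mathematical Society, 2002.

\bibitem{kw} J. Kiefer and J. Wolfowitz. On the theory of queues with many servers. \emph{Trans. Amer. Math. Soc.}, 78:1--18, 1955.

\bibitem{lovas} A. Lovas. Transition of $\alpha$-mixing in random iterations with applications in queuing theory. arXiv:2410.05056, version of April 2025.

\bibitem{lr} A. Lovas and M. R\'asonyi. Ergodic theorems for queuing systems with dependent inter-arrival times. arXiv:2004.01475, 2020.

\bibitem{loynes} R. M. Loynes. The stability of a queue with non-independent inter-arrival and service times. \emph{Proc. Cambridge Philos. Soc.}, 58:497--520, 1962.

\bibitem{vt} N. Veraverbeke and J. L. Teugels. The exponential rate of convergence of the distribution of a maximum of a random walk. \emph{J. Appl. Probab.}, 12:279--288, 1975.

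\end{thebibliography}

\end{document}
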